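# Tight approximation bounds for capacitated two-level multi-item lot-sizing with non-speculative costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the lot-sizing problem in which one upper-level item supplies many lower-level items, with set-up costs and arbitrary time-varying hard capacities at both levels. Storage costs are assumed non-speculative: nonnegative, and no smaller at the lower level than at the upper level. We give a randomized $O(\log(1+\lambda))$-approximation algorithm. Here $\lambda$ is at most each of three quantities: the number of periods, the bit length of the largest lower-level capacity, and the largest ratio between two set-up costs of one lower-level item. The factor is constant if every lower-level item is uncapacitated or has a time-independent set-up cost.

The same bound holds for the gap of a relaxation proposed by Van Vyve, Wolsey and Yaman. We give hardness and gap results that match these bounds up to a constant factor, even when all capacities are equal. In that case we also rule out a compact extended formulation of the discrete lot-sizing set. Under the analogous cost assumptions, the method gives a polylogarithmic factor for capacitated distribution trees of fixed depth, and a factor $O(L)$ for capacitated assembly systems with $L$ levels.

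**Keywords:** lot-sizing, multi-level, hard capacities, approximation algorithm, integrality gap, extended formulation.

**MSC Classification:** 68W25, 90B05, 90C11, 90C27

## 1 Introduction

This paper concerns production planning over a finite horizon when several items draw on a common intermediate product. Each item has its own set-up costs, can be stored, and has a production capacity in each period. In distribution language this is the one-warehouse multi-retailer (OWMR) problem, with hard capacities at the warehouse as well as at the retailers. The warehouse capacity couples the retailers, since batches that are feasible for each of them separately may be impossible to supply together. We ask how well the problem can be approximated, and how strong its natural relaxation is.

Without capacities the problem is NP-hard [1]. Levi et al. [15] give a 1.8-approximation when retailer set-up costs do not depend on time, and Stauffer [18] treats more levels. Gayon et al. [12] give a combinatorial approximation that allows capacities at some retailers.

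Guarantees in the presence of an upstream or shared capacity are known for simpler structures. The single-item problem has a fully polynomial approximation scheme [20], and van Hoesel et al. [19] solve serial systems with a constant capacity at the first level. For many items sharing one capacitated order, Levi, Lodi and Sviridenko [14] obtain a factor 2 with constant capacity, and Li [16] a factor 10 with varying capacity. In these last two models the items have no set-up costs of their own.

On the polyhedral side, Pochet and Wolsey [17] showed that non-speculative costs allow one to work with stock and set-up variables only. Van Vyve, Wolsey and Yaman [21] carried this over to the model studied here. They write the resulting set as an intersection of discrete lot-sizing sets, one per period. They express the hope that intersecting the convex hulls of these sets gives a good approximation, and they leave open the description of the hull when both levels have constant capacities.

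We know of no earlier approximation guarantee for the dynamic OWMR problem with a hard warehouse capacity and retailer set-up costs. Under the cost assumption of [21], we determine both the approximability of the model and the gap of that relaxation, up to constant factors. Both are governed by a parameter $\lambda$ that depends on the lower level only. In particular, time-independent retailer set-up costs give a constant factor for arbitrary capacities at both levels.

We use several known techniques:

- truncated cover inequalities, and rounding inside the ellipsoid method [6, 14, 16];
- the geometric view of capacitated covering [3, 4, 7];
- a colouring procedure of Asinowski et al. [2];
- quasi-uniform sampling [5, 8, 22], which we need in a two-sided form.

The main new step is to round the set-ups of all lower-level items so that their *total* stock is controlled in every period at once, however they are capacitated.

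Section 2 presents the model and the main theorem, which is proved in Section 3. Section 4 gives the matching lower bounds, and Section 5 treats more levels. Some open questions close the paper.

## 2 The two-level problem and its relaxation

There are $n$ periods, an upper-level item $0$ and a set $I$ of lower-level items. Put $I0=I\cup\{0\}$. We write $[a,b]=\{a,\dots,b\}$ for ranges of indices, $d_{ab}=\sum_{j=a}^b d_j$, and $v(S)=\sum_{j\in S}v_j$ for a vector $v$. Demands $d$, capacities $Q$, set-up costs $f$ and storage costs $h$ are nonnegative integers. With production $x$, stocks $s$ and set-ups $y$, problem *2LS* is

$$
\begin{aligned}
z^{2LS}=\min\ &\sum_{i\in I0}\Big(\sum_{j=1}^n f^i_jy^i_j+\sum_{k=0}^n h^i_ks^i_k\Big)\\
\text{s.t. }\ &s^0_{j-1}+x^0_j=\sum_{i\in I}x^i_j+s^0_j && j\in[1,n],\\
&s^i_{j-1}+x^i_j=d^i_j+s^i_j && i\in I,\ j\in[1,n],\\
&0\le x^i_j\le Q^i_jy^i_j,\quad y^i_j\in\{0,1\} && i\in I0,\ j\in[1,n],\\
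&s\ge 0 .
\end{aligned}
$$

Throughout we make the non-speculative cost assumption of [21]:

$$h^i_k\ge h^0_k\ge0\qquad i\in I,\ k\in[0,n].\tag{1}$$

Nonnegative unit production costs can be absorbed into $h$, leaving a nonnegative constant in the objective [21]. Condition (1) then refers to the resulting $h$.

We use the echelon stocks $e^i=s^i$ for $i\in I$ and $e^0=\sum_{i\in I0}s^i$, and we put $d^0=\sum_{i\in I}d^i$. The objective becomes $f\cdot y+c\cdot e$, where $c^0=h^0$ and $c^i=h^i-h^0$. Thus (1) says that $c\ge0$.

A set-up is a pair $(i,j)$. For a set $B$ of set-ups, let $B^i=\{j:(i,j)\in B\}$ and define

$$E^i_k(B)=\max_{l\in[k,n]}\big(d^i_{k+1,l}-Q^i(B^i\cap[k+1,l])\big)\quad(i\in I),\qquad Z_t(B)=\sum_{i\in I}E^i_t(B),\tag{2}$$

$$E^0_k(B)=\max_{t\in[k,n]}\big(d^0_{k+1,t}+Z_t(B)-Q^0(B^0\cap[k+1,t])\big).\tag{3}$$

These functions are nonnegative, integer-valued and nonincreasing in $B$. The following is a form of Proposition 1 of [21].

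**Observation 1** *Every solution with set-ups $B$ has $e\ge E(B)$, and there is one with $e=E(B)$.*

**Proof.** The balance equations read $e^i_{j-1}+x^i_j=d^i_j+e^i_j$ for $i\in I0$. Let $y$ be the incidence vector of $B$. We have $E^i_n=0$ for all $i$, and

$$E^i_{j-1}=\max\{0,\ E^i_j+d^i_j-Q^i_jy^i_j\}\quad(i\in I),\qquad E^0_{j-1}=\max\{Z_{j-1},\ E^0_j+d^0_j-Q^0_jy^0_j\}.$$

Backward induction gives $e\ge E$.

Taking $e=E$ gives $s\ge0$, with $x^i_j=\min\{E^i_j+d^i_j,\,Q^i_jy^i_j\}$ for $i\in I$ and $x^0_j=\min\{E^0_j+d^0_j-Z_{j-1},\,Q^0_jy^0_j\}$. The last quantity is nonnegative because $E^0_j\ge Z_j$ and $Z_j+d^0_j-Z_{j-1}=\sum_{i\in I}x^i_j$. □

For $k\in[0,n]$, let $X_k$ consist of the pairs $(e_k,y)$ in which $y$ is the incidence vector of a set $B$ and

$$e^i_k\ge E^i_k(B)\quad(i\in I0),\qquad e^0_k\ge\sum_{i\in I}e^i_k .$$

This is the discrete lot-sizing set $\bar X^{2DLS}_{k+1}$ of [21]. The relaxation proposed there has value

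$$z^P=\min\{f\cdot y+c\cdot e:\ (e_k,y)\in\operatorname{conv}(X_k)\text{ for all }k\in[0,n]\}.$$

Call $i\in I$ *uncapacitated* if $Q^i_j\ge d^i_{1n}$ for all $j$, and in that case put $\lambda_i=1$. Otherwise put

$$\lambda_i=\min\{n,\ b_i,\ \kappa_i\}.$$

Here $b_i\ge1$ is the number of binary digits of $\max_jQ^i_j$. The number $\kappa_i$ is the least $\kappa\ge1$ with $f^i_j\le\kappa f^i_{j'}$ for all $j,j'$, and is infinite if no such $\kappa$ exists. Let $\lambda=\max_{i\in I}\lambda_i$.

**Theorem 1** *There is an absolute constant $C$ such that, under (1),*

$$z^{2LS}\le C\log(1+\lambda)\,z^P ,$$

*and a randomized algorithm finds, in expected polynomial time, a feasible solution of cost at most $C\log(1+\lambda)\,z^{2LS}$. In particular, both factors are constant if each lower-level item is uncapacitated or has a time-independent set-up cost.*

The algorithm also applies to feasible instances in which initial stocks are forbidden. Since $E(B)$ is integral, it suffices to add the same sufficiently large number to every $h^i_0$.

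## 3 Rounding the set-up variables

In this section $y\ge0$ is a fixed rational vector indexed by the set-ups, and $0<\eta\le1$ is rational.

Let $F$ be a function on sets of set-ups. A *certificate of $A$ for $F$* is a vector $\pi\ge0$ such that

$$F(B)<F(A)\ \Longrightarrow\ \pi(B)\ge1 .$$

Its *weight* is $\pi\cdot y$. When the weight is small, any representation of $y$ as a mixture of integer solutions puts little mass on solutions that do better than $A$. Four rules follow directly from the definition.

**Observation 2**

*a. The sum of certificates of $A$ for $F$ and for $F'$ is a certificate for $F+F'$ plus any constant.*

*b. If $F=\max_lF_l$ and $F(A)=F_l(A)$, then a certificate of $A$ for $F_l$ is one for $F$.*

*c. If $F$ is nonincreasing, a certificate of $A$ is a certificate of every superset of $A$.*

*d. If $F\ge0$ and $\pi$ is a certificate of $A$, then $F(B)\ge F(A)(1-\pi(B))$ for all $B$.*

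**Theorem 2** *In expected polynomial time one can compute a set $\hat B$ with $f(\hat B)=O(\eta^{-1}\log(1+\lambda))\,f\cdot y$, together with a certificate of $\hat B$ of weight at most $36\eta$ for every $E^i_k$, $i\in I0$, $k\in[0,n]$.*

We first treat one item in isolation. We then prove a sampling result, and use it to obtain certificates for the sums $Z_t$. Observation 2a alone would give these sums a weight proportional to $|I|$.

### 3.1 A single item

Fix an item and drop its index. Call period $j$ *light* if $y_j<\eta/4$.

**Proposition 3** *For $N\subseteq[1,n]$ one can compute in polynomial time a set $A\subseteq N$, called a net of $N$, with the following properties. It contains all periods of $N$ that are not light, it satisfies $f(A)\le(4/\eta)\,f\cdot y$, and*

$$y(S)<\eta\,(|A\cap S|+1)\tag{4}$$

*for every set $S=\{j\in N\cap J: j\text{ light},\ Q_j\ge q\}$ with $J$ an interval and $q\ge1$.*

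**Proof.** We apply the colouring procedure of [2] with $n$ colours. Make $\lfloor4ny_j/\eta\rfloor<n$ copies of each light $j\in N$. Insert the copies one at a time, by nonincreasing $Q_j$, into a list sorted by period. We maintain a partial colouring with two properties:

1. Two copies of the same colour are separated by at least $n-1$ others.
2. Any $3n$ consecutive copies contain every colour.

Inserting an uncoloured copy preserves the first property. Suppose that some $3n$ consecutive copies now miss a colour. The middle $n$ of them contain each other colour at most once, so one of them is uncoloured. Give it the missing colour. This preserves the first property, and we repeat until the second holds.

Let $A$ consist of the non-light periods of $N$ and the periods of the cheapest colour class. That class costs at most $(4/\eta)\sum_{j\text{ light}}f_jy_j$, which gives the cost bound.

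For (4), we may suppose that $r=\lfloor y(S)/\eta\rfloor\ge1$. Then $S$ has at least $4nr-n\ge3nr$ copies. They are consecutive at the moment when exactly the copies with $Q_j\ge q$ have been inserted. Hence each colour occurs at least $r$ times among them. By the first property, these occurrences belong to distinct periods. So $|A\cap S|\ge r$. □

The next result plays the role of Li's interval knapsack covering theorem [16].

**Proposition 4** *A net $A$ of $[1,n]$ has a certificate of weight at most $2\eta$ for $B\mapsto-Q(B\cap J)$, for every interval $J$. For a lower-level item it therefore has such a certificate for every $E_k$.*

**Proof.** Let $J'$ be the set of light periods of $J$, and let $R=Q(A\cap J')+1$. Put $\pi_j=\min\{Q_j,R\}/R$ on $J'$ and $\pi_j=0$ elsewhere.

Since $A\supseteq J\setminus J'$, the inequality $Q(B\cap J)>Q(A\cap J)$ implies $Q(B\cap J')\ge R$, and so $\pi(B)\ge1$. By (4),

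$$R\,\pi\cdot y=\sum_{q=1}^Ry(\{j\in J':Q_j\ge q\})\le\eta\,(Q(A\cap J')+R)\le2\eta R .$$

The last claim follows from (2) and Observation 2b. □

### 3.2 Two-sided sampling

Let $\mathcal R$ be a family of subsets of a finite set $V$. Let $U$ be a finite collection of copies of elements of $V$, where different copies of one element are regarded as distinct. The *trace* of $S\in\mathcal R$ on $U$ is the set of copies in $U$ of elements of $S$. For $\Lambda\ge1$, call $\mathcal R$ *$\Lambda$-sparse* if, for every $U$ and every $k\ge1$, there are at most $\Lambda|U|$ distinct traces of size $k$.

The following is a variant of quasi-uniform sampling [5, 8, 22]. We choose the signs sequentially, which yields an upper bound in (5) as well as a lower bound.

**Proposition 5** *Let $\mathcal R$ be explicitly given and $\Lambda$-sparse. Let each $v\in V$ have a weight $0\le\omega_v\le1$ and a cost $\varphi_v\ge0$. In expected polynomial time one can compute $w\ge0$ whose support costs $O(\log 2\Lambda)\,\varphi\cdot\omega$ and which satisfies*

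$$\tfrac14(\omega(S)+1)\le w(S)+1\le2(\omega(S)+1)\qquad S\in\mathcal R.\tag{5}$$

**Proof.** Let $\beta=\lceil C_0\log2\Lambda\rceil\ge24$, with $C_0$ a large absolute constant. Let $r\ge0$ be the least integer with $2^r\beta\ge2|V|$. Give each $v$ exactly $\lfloor2^r\beta\omega_v\rfloor$ *active* copies, each of mass $1/(2^r\beta)$. At all times $w_v$ denotes the total mass of the copies of $v$. Initially $\omega(S)-\frac12\le w(S)\le\omega(S)$ for every $S$.

We perform stages $a=r,r-1,\dots,1$. At the start of stage $a$, every active copy has mass $1/M$, where $M=2^a\beta$. Put $\delta=2^{-a/4}/24$, so that $\delta M\ge1$.

*Ordering.* For any collection $U$, summing over its distinct nonempty traces $T$ gives

$$\sum_{u\in U}\ \sum_{T\ni u}|T|^{-3}=\sum_T|T|^{-2}\le2\Lambda|U|.$$

So some $u$ has inner sum at most $2\Lambda$. Place such a copy last and repeat on the others. This numbers the active copies $u_1,u_2,\dots$ so that, for each $s$, the family $\mathcal T_s$ of traces on $\{u_1,\dots,u_s\}$ containing $u_s$ satisfies

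$$\sum_{T\in\mathcal T_s}|T|^{-3}\le2\Lambda.\tag{6}$$

*Signs.* For $s=1,2,\dots$ in turn, set $\chi(u_s)=0$ if some $T\in\mathcal T_s$ has

$$|\chi(T\setminus\{u_s\})|>\delta(|T|+M).\tag{7}$$

Otherwise choose $\chi(u_s)=\pm1$ by a fair coin. At the end of the stage, copies with sign $-1$ are deleted, and copies with sign $+1$ double their mass and stay active. Copies with sign $0$ are *frozen*: they keep their mass and take no further part.

*Accuracy.* Let $T_s$ be the trace of $S\in\mathcal R$ on $\{u_1,\dots,u_s\}$. The sum $\chi(T_s)$ differs from $\chi(T_{s-1})$ only if $T_s\in\mathcal T_s$ and (7) fails for it. By induction on $s$,

$$|\chi(T_s)|\le\delta(|T_s|+M)+1\le2\delta(|T_s|+M).$$

The stage therefore changes $w(S)$ by at most $2\delta(w(S)+1)$. The numbers $2\delta$ sum to less than $1/2$ over all stages. Hence $w(S)+1$ ends between half and twice its initial value, and (5) holds for every outcome.

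*Cost.* Condition on the state at the start of stage $a$, and let $T\in\mathcal T_s$ have size $k$. Then $\chi(T\setminus\{u_s\})$ is a sum of fewer than $k$ martingale differences, each bounded by $1$ in absolute value. By Azuma's inequality, (7) has probability at most

$$2e^{-\delta^2(k+M)^2/(2k)}\le2e^{-\delta^2(k+M)/2}\le22\,\delta^{-6}k^{-3}e^{-\delta^2M/2},$$

where we used $k^3e^{-\delta^2k/2}\le11\delta^{-6}$. By (6), $u_s$ is frozen with probability at most

$$44\cdot24^6\,\Lambda\,2^{3a/2}\exp(-2^{a/2}\beta/1152).$$

For $C_0$ large enough, this is at most $4^{-a}$ for all $a\ge1$.

An active copy stays active with probability at most $1/2$. So the expected number of active copies of $v$ is at most $2^a\beta\omega_v$ at the start of stage $a$, and at most $\beta\omega_v$ after the last stage. Hence

$$\Pr(w_v>0)\le\beta\omega_v\Big(1+\sum_{a\ge1}2^{-a}\Big)=2\beta\omega_v.$$

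We repeat the procedure until the support costs at most $4\beta\,\varphi\cdot\omega$. The expected number of trials is at most two. □

A *profile* is a function $H:[0,n]\to\mathbb Z_+$. Its *steps* are the maximal intervals on which it is constant and positive.

**Proposition 6** *Let $V$ be partitioned into groups $V_i$, and let $p\ge1$. Let each $v\in V$ have a weight $0\le\omega_v\le1$, a cost $\varphi_v\ge0$ and a profile $H_v$ with at most $p$ steps. Suppose that $\omega(\{v\in V_i:H_v(t)>0\})\le1$ for all $i$ and $t$. In expected polynomial time one can compute $W\subseteq V$ with $\varphi(W)=O(\log(1+p))\,\varphi\cdot\omega$ such that, for all $t$ and all integers $R\ge1$,*

$$\sum_{v\in V}\omega_v\min\{R,H_v(t)\}\le3R+12\sum_i\max_{v\in W\cap V_i}H_v(t).\tag{8}$$

*An empty maximum is taken to be zero.*

**Proof.** Let $\mathcal R$ consist of the sets $S(t,q)=\{v:H_v(t)\ge q\}$ for $q\ge1$, and the sets $V_i\cap S(t,1)$. There are polynomially many distinct such sets.

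Consider a collection $U$ of copies. The endpoints of their steps define at most $2p|U|$ segments on which all their profiles are constant, and outside which the profiles vanish. Within one segment the traces of the sets $S(t,q)$ are nested, so at most one has any given size. The same count, applied to each group, gives at most $2p|U|$ nonempty traces of the sets $V_i\cap S(t,1)$ in total. Thus $\mathcal R$ is $4p$-sparse.

Let $W$ be the support of the vector $w$ of Proposition 5. The upper bound in (5) gives $w(V_i\cap S(t,1))\le3$. The lower bound then gives

$$\omega(S(t,q))\le3+4w(S(t,q))\le3+12\,\big|\{i:W\cap V_i\cap S(t,q)\ne\emptyset\}\big|.$$

Summing over $q\in[1,R]$ proves (8). □

### 3.3 The total stock at the lower level

**Proposition 7** *In expected polynomial time one can compute a set $\hat B$ of lower-level set-ups with $f(\hat B)=O(\eta^{-1}\log(1+\lambda))\,f\cdot y$, together with certificates of weight at most $2\eta$ for every $E^i_t$, $i\in I$, and at most $34\eta$ for every $Z_t$.*

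**Proof.** In parts 1–3 we fix $i\in I$ and drop its index. Let $A$ be a net of $[1,n]$, let $N=[1,n]\setminus A$, and let $A'$ be a net of $N$. All periods of $N$ are light.

*1. The effect of additional set-ups.* For $l\in[t,n]$ put

$$\sigma_{tl}=E_t(A)-d_{t+1,l}+Q(A\cap[t+1,l]).$$

These numbers are nonnegative, and their minimum over $l$ is zero. Adding $B\subseteq N$ to $A$ reduces the stock in period $t$ by

$$g_t(B)=E_t(A)-E_t(A\cup B)=\min_{l\in[t,n]}\big(\sigma_{tl}+Q(B\cap[t+1,l])\big).\tag{9}$$

For $j\in N$ write $\mu_t(j)=g_t(\{j\})$. This is zero for $j\le t$. For $j>t$,

$$\mu_t(j)=\min\Big\{Q_j,\ \min_{t\le l<j}\sigma_{tl}\Big\}=\min\Big\{Q_j,\ \min_{t\le l<j}E_l(A)\Big\}.\tag{10}$$

The first equality follows from (9), since some $\sigma_{tl}$ vanishes. For the second, the recursion in Observation 1 gives $\sigma_{tl}=E_l(A)$ up to and including the first $l\ge t$ with $E_l(A)=0$.

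By (10), for $q\ge1$ the set $S_t(q)=\{j\in N:\mu_t(j)\ge q\}$ has the form $\{j\in N\cap J:Q_j\ge q\}$ with $J$ an interval. So (4) applies, with the net $A'$, to $S_t(q)$ and to its intersection with any interval.

We also have

$$g_t(B\cup\{j\})\le g_t(B)+\mu_t(j).\tag{11}$$

To see this, let $l^*$ attain the minimum (9) for $B$. If $j\notin[t+1,l^*]$, adding $j$ changes nothing. Otherwise the increase is at most $Q_j$. It is also at most $\sigma_{tl}$ for each $l\in[t,j-1]$, because $Q(B\cap[t+1,l])\le Q(B\cap[t+1,l^*])\le g_t(B)$. Now (10) gives (11).

*2. Exceptional periods.* When $\mu_t(j)>0$, let $\hat\mu_t(j)$ be its value rounded down to a power of two. Define

$$T_t=\big\{j\in N:\ \mu_t(j)>0,\ \ y\big(S_t(\hat\mu_t(j))\big)<\eta\big\}.$$

Then

$$y(T_t)<\eta,\qquad\text{and}\qquad\mu_t(j)\le2g_t(A')\quad\text{for }j\in N\setminus T_t.\tag{12}$$

For the first inequality, take $j\in T_t$ with least $\hat\mu_t(j)$ and note that $T_t\subseteq S_t(\hat\mu_t(j))$. For the second, suppose $\mu_t(j)>0$. Then $A'$ meets $S_t(\hat\mu_t(j))$ by (4), so $g_t(A')\ge\hat\mu_t(j)$.

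*3. Counting steps.* Give $j\in N$ the profile $H_j(t)=\hat\mu_t(j)$ if $j\in T_t$, and $H_j(t)=0$ otherwise. Let $p_j$ be its number of steps. We claim that

$$\sum_{j\in N}f_jy_jp_j\le5\lambda_i\sum_{j=1}^nf_jy_j.\tag{13}$$

Clearly $p_j\le n$.

By (10), $\mu_t(j)$ is nondecreasing in $t$ for $t<j$. Suppose that $H_j(t)=q>0$ and $t+1<j$. Then $E_t(A)\ge q$, so $S_{t+1}(q)\subseteq S_t(q)$. Hence $H_j(t+1)=q$ unless $\hat\mu_{t+1}(j)>q$. Each power of two therefore gives at most one step, and $p_j\le b_i$.

Moreover, if a step ends at some $t<j-1$, then $\mu_t(j)<\mu_{t+1}(j)$. By (10) this implies $E_t(A)<E_{t+1}(A)$, which forces $t+1\in A$. Thus

$$p_j\le1+|\{a\in A:j\in T_{a-1}\}|.$$

If the item is uncapacitated, then $E_{a-1}(A)=0$ and $T_{a-1}=\emptyset$ for every $a\in A$, so $p_j\le1$. If $\kappa_i$ is finite, then (12) and the cost bound for $A$ give

$$\sum_{a\in A}\ \sum_{j\in T_{a-1}}f_jy_j\le\kappa_i\,\eta\,f(A)\le4\kappa_i\sum_{j=1}^nf_jy_j .$$

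Together these bounds prove (13).

*4. The set $\hat B$.* Put $p=\lceil\lambda\rceil$. For each item $i$ and each $j\in N^i$, divide the steps of $H^i_j$ into $\lceil p^i_j/p\rceil$ bundles of at most $p$ steps. Each bundle becomes an element of the group $V_i$, with weight $y^i_j/\eta$ and cost $f^i_j$. Its profile equals $H^i_j$ on its own steps and is zero elsewhere.

At most one bundle of $(i,j)$ is positive at any given $t$. So (12) shows that the hypothesis of Proposition 6 holds. By (13), $\varphi\cdot\omega\le6f\cdot y/\eta$.

Let $W$ be given by Proposition 6. Let $\hat B^i$ consist of $A^i$, $A'^i$ and the periods of item $i$ that have a bundle in $W$. The cost bound follows. The certificates for $E^i_t$ come from Proposition 4 and Observation 2c.

*5. The certificate for $Z_t$.* Fix $t$, and put

$$\gamma_i=E^i_t(A^i)-E^i_t(\hat B),\qquad R=1+\sum_{i\in I}\gamma_i .$$

By monotonicity, $\gamma_i\ge g^i_t(A'^i)$, and $\gamma_i\ge H_v(t)$ for all $v\in W\cap V_i$.

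Consider one item and again drop its index. Let $l$ attain the minimum (9) for $A'$, and put $D=(N\cap[t+1,l])\setminus T_t$. Let $\rho$ be the certificate of $A$ for $E_t$. For every set $B$ of periods,

$$E_t(A)-E_t(B)\le\sigma_{tl}\,\rho(B)+\sum_{j\in B\cap(D\cup T_t)}\mu_t(j).\tag{14}$$

This is trivial if the left side is not positive. Otherwise $\rho(B)\ge1$, and the left side is at most $g_t(B\cap N)$. Remove the periods of $D\cup T_t$ one at a time, using (11). The remaining set misses $[t+1,l]$, so its gain is at most $\sigma_{tl}$. This proves (14).

Let $\bar\mu=\max_{j\in D}\mu_t(j)$, which is at most $2g_t(A')$ by (12). Applying (4),

$$\sum_{j\in D}\mu_t(j)y_j\le\sum_{q=1}^{\bar\mu}y\big(S_t(q)\cap[t+1,l]\big)\le\eta\big(\bar\mu+Q(A'\cap[t+1,l])\big).$$

We have $\rho\cdot y\le2\eta$ and $g_t(A')=\sigma_{tl}+Q(A'\cap[t+1,l])$. Therefore

$$\sigma_{tl}\,\rho\cdot y+\sum_{j\in D}\mu_t(j)y_j\le4\eta\,g_t(A')\le4\eta\gamma_i.\tag{15}$$

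On the set-ups of each item, define $\pi$ by

$$R\,\pi_j=\sigma_{tl}\,\rho_j+\begin{cases}\mu_t(j)&j\in D,\\ \min\{R,\mu_t(j)\}&j\in T_t,\\ 0&\text{otherwise.}\end{cases}$$

Suppose that $Z_t(B)<Z_t(\hat B)$. By integrality, the left sides of (14) sum to at least $R$ over the items, and hence so do the right sides. This remains true when some coefficients are truncated at $R$. So $\pi(B)\ge1$.

By (15), the terms involving $\rho$ and $D$ contribute at most $4\eta R$ to $R\,\pi\cdot y$. By (8), the terms involving the sets $T_t$ contribute at most

$$2\eta\sum_v\omega_v\min\{R,H_v(t)\}\le2\eta\Big(3R+12\sum_i\gamma_i\Big)\le30\eta R .$$

Thus $\pi\cdot y\le34\eta$. □

### 3.4 Both levels together

**Proof of Theorem 2.** Add a net of $[1,n]$ for item $0$ to the set of Proposition 7. For $E^0_k$, choose $t$ attaining the maximum in (3) at $\hat B$. Add the certificate for $Z_t$ to the certificate of Proposition 4 for item $0$ and the interval $[k+1,t]$. By Observation 2, the sum is a certificate for $E^0_k$, of weight at most $36\eta$. □

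**Proof of Theorem 1.** Take $\eta=1/72$. Given a point $(e,y)\ge0$, compute $\hat B$ and its certificates $\pi^{ik}$ from $y$. By Observation 2d, the inequality

$$\tilde e^i_k\ge E^i_k(\hat B)\,(1-\pi^{ik}\cdot\tilde y)\tag{16}$$

in the variables $(\tilde e,\tilde y)$ is valid for $X_k$.

If $(e,y)$ satisfies all these inequalities, then $E(\hat B)\le2e$. Observation 1 then gives a solution of cost at most $\alpha\,(f\cdot y+c\cdot e)$, where $\alpha=O(\log(1+\lambda))$. Applying this to a rational point attaining $z^P$ proves the first claim.

For the algorithm, first try the set of all free set-ups. It gives cost zero if $z^{2LS}=0$. So assume that $z^{2LS}\ge1$, and let $\mathcal D$ be the convex hull of the feasible points $(e,y)$ plus the nonnegative orthant. The inequalities (16) are valid for $\mathcal D$. By construction, their encoding length is bounded by a polynomial in that of the instance, whatever $y$ is.

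For $\zeta=2,4,8,\dots$, run the ellipsoid method [13] on the set of points of $\mathcal D$ with cost at most $\zeta$ and all coordinates at most $d^0_{1n}+2$. At each queried point, first check nonnegativity, the coordinate bounds and the cost bound. Then generate the inequalities (16). Either one of them separates the point, or we stop with a solution of cost at most $\alpha\zeta$.

If $\zeta\ge z^{2LS}+1$, the set contains a cube of side $1/(1+\|f\|_1+\|c\|_1)$. The method must then stop with a solution within a known polynomial number of iterations. We abandon each $\zeta$ after that many iterations. Hence we stop with $\zeta\le2z^{2LS}$. □

## 4 Lower bounds with identical capacities

**Theorem 8** *The following hold for instances that satisfy (1) and have the same capacity $Q$ for all items and periods.*

*a. For every sufficiently large fixed integer $\kappa$, it is NP-hard to approximate 2LS within $\frac15\ln\kappa$ on instances with $\kappa_i\le\kappa$ for all $i\in I$.*

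*b. For some constant $c_0>0$, it is NP-hard to approximate 2LS within $c_0\log n$, or within $c_0\log\log Q$.*

*c. There are instances with $n$ arbitrarily large and $z^{2LS}\ge\frac18\log_2(1+n)\,z^P$, where $z^{2LS}>0$.*

*d. The polyhedron $\operatorname{conv}(X_0)$ has, in general, no linear extended formulation of size polynomial in the encoding length of the instance.*

All four parts use one construction. Take a set covering instance with elements $1,\dots,N$ and nonempty sets $S_1,\dots,S_M$. Let $\mathrm{opt}$ be its optimal value, let $n_t\ge1$ be the number of sets containing $t$, and let $\nu=\sum_tn_t$. Put $K=2M^2N$ and $Q=K^{N+1}$.

The horizon consists of blocks $1,\dots,N$, followed by a final period. Block $t$ has one period for each $i$ with $t\in S_i$, and we say that $i$ *owns* this period. The lower-level items are $1,\dots,M$ and an extra item $*$. The data are as follows.

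- Item $i$ has demand $Q-K^t$ in its own period of block $t$, and demand $\sum_{t\in S_i}K^t$ in the final period.
- A set-up of item $i$ costs $1$ in its own periods and $\kappa$ elsewhere.
- Item $*$ has demand $K^t$ in the last period of block $t$.
- Set-ups of items $0$ and $*$ are free.
- Initial stock of any item costs $\Gamma=\kappa M$ per unit. All other storage is free.

**Observation 3**

*a. Let $\mathcal C\subseteq[1,M]$. Let $*$ and the items of $\mathcal C$ produce just in time, and let every other lower-level item produce $Q$ in each of its own periods. If $\mathcal C$ covers $t$, item $0$ can supply block $t$ from production within the block. Otherwise it can do so with an entering stock of $K^t$. It needs no stock for the final period.*

*b. Suppose that in a feasible solution no item $i$ with $t\in S_i$ has a set-up outside its own periods. Then the total stock entering block $t$ is at least $K^t$, and the total initial stock is at least $1$.*

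**Proof.** (a) Each period of block $t$ before the last requires at most $Q$. The whole block requires at most $n_tQ$ if $t$ is covered, and $n_tQ+K^t$ otherwise. The final period requires at most $2MK^N\le Q$.

(b) By (2) with $l=n$, each of the $n_t$ items holds at least $K^t$ at the end of block $t$. In block $u$, total demand is $n_u(Q-K^u)+K^u$ and the capacity of item $0$ is $n_uQ$. So total stock grows by at most $(n_u-1)K^u$ during block $u$. This gives the first bound. It also shows that the initial stock is at least $K^t-(K-1)\sum_{u=1}^{t-1}K^u=K$. □

**Proof of Theorem 8.** By Observation 3a, $z^{2LS}\le\kappa\,\mathrm{opt}+\nu$. Conversely, a solution of cost $\zeta$ yields a cover of size at most $\zeta/\kappa$. If $\zeta<\Gamma$, take the items with a set-up outside their own periods, which form a cover by Observation 3b. Otherwise take all $M$ sets. Hence, whenever $\nu\le\kappa\,\mathrm{opt}$, a factor $\alpha$ for *2LS* gives a factor $2\alpha$ for set covering.

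(a) For every large fixed $\Delta$, minimum dominating set in graphs of maximum degree at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [9]. These covering instances have $\nu\le(\Delta+1)N\le(\Delta+1)^2\mathrm{opt}$. Take $\Delta=\lfloor\sqrt\kappa\rfloor-1$.

(b) Set covering is NP-hard to approximate within some constant multiple of $\log(M+N)$ [10]. Take $\kappa=\nu$. Both $\log n$ and $\log\log Q$ are $O(\log(M+N))$.

(c) Take $\kappa=\nu$, and insert a period $k_t$ with no demand and no owner before each block $t$. Replace the storage costs by $h^i_{k_t}=\Gamma K^{-t}$ for all items, and zero in all other periods. The costs can afterwards be scaled to integers. The first bound of Observation 3b still holds, so an uncovered element costs at least $\Gamma$. Hence $z^{2LS}\ge\kappa\,\mathrm{opt}$.

Every $\mathcal C$ now gives a feasible plan as in Observation 3a, with item $0$ producing $K^t$ in period $k_t$ whenever $t$ is uncovered. If $\mathcal C$ covers $t$, the total stock of this plan at the end of $k_t$ is at most $M\sum_{u<t}K^u\le2MK^{t-1}$.

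Let $\xi$ be a fractional cover with entries at most $1$. Let $y$ equal $1$ on free set-ups and own periods, $\xi_i$ on the final set-up of item $i$, and $0$ elsewhere. For each $t$, the vector $\xi$ is a convex combination of sets $\mathcal C$ covering $t$, because a single covering constraint cuts an integral polytope from the unit cube. Define $e_{k_t}$ by averaging the corresponding plans. For the other periods use any decomposition of $\xi$. Then $(e_k,y)\in\operatorname{conv}(X_k)$ for all $k$, and

$$z^P\le\kappa\sum_i\xi_i+\nu+\frac{2MN\Gamma}{K}=\kappa\Big(\sum_i\xi_i+2\Big).$$

Now use the standard instance in which elements and sets are the nonzero vectors of $\mathbb F_2^r$, with $t\in S_i$ when their inner product is $1$. It has $\mathrm{opt}=r$, while $\xi_i=2^{1-r}$ is a fractional cover of value less than $2$. So $z^{2LS}\ge(r/4)z^P$. Finally, $1+n\le N^2+N+2\le4^r$.

(d) Return to the original construction. Consider the face of $\operatorname{conv}(X_0)$ on which $e^0_0=0$ and the items $1,\dots,M$ are set up only in their own periods and the final period. By Observations 1 and 3, its projection onto the final set-ups of these items is the convex hull of the covers.

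For vertex cover in a graph with $M$ vertices, this polytope is affinely equivalent to the stable set polytope. For suitable graphs, the latter has extension complexity $2^{\Omega(\sqrt M)}$ [11]. Taking faces and projections does not increase extension complexity, and our instance has encoding length polynomial in $M$. □

Since $\lambda\le n$, part (c) shows that the gap bound of Theorem 1 has the right order. The strengthened set $X^{2DLS}$ of [21] has the same points with zero initial stock as $X_0$, so part (d) applies to it as well. The exact extended formulation sought in [21] for constant capacities at both levels therefore cannot be compact.

## 5 More than two levels

In a *distribution tree*, one unit of each item other than the root consumes one unit of its parent, and demand occurs at the leaves. In an *assembly system*, there is one final item, every other item has exactly one successor, and one unit of an item consumes one unit of each of its predecessors. In both cases every item has arbitrary time-varying capacities and set-up costs.

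The echelon stock of an item is its own stock plus the echelon stocks of the items that consume it directly. The cost assumption is again $c\ge0$. This means that storage costs are nonnegative, and that storing an item costs at least as much as storing its inputs.

Define $E^i_k$ by (2) for final items. For other items use (3), with the item's echelon demand and with $Z_t$ summed over its direct consumers. Observation 1 holds by the same proof, applied level by level. So does the ellipsoid argument of Section 3.4, which needs only certificates of weight at most $1/2$.

**Theorem 9** *Assume that $c\ge0$. The following approximation factors can be achieved in expected polynomial time.*

*a. $O(L)$ for assembly systems with $L$ levels, where $L$ is part of the input.*

*b. $O\big(\log(1+\lambda)\,(\log2n\,\log2m)^{L-2}\big)$ for distribution trees with $m$ items and at most $L$ levels, for every fixed $L\ge2$. Here $\lambda$ is taken over the leaves.*

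**Proof.** (a) Take a net for every item. By Proposition 4 and Observation 2, each level adds at most $2\eta$ to the weight of a certificate. Choose $\eta=1/(4L)$.

(b) We prove the following statement by induction on $\ell$. For a subtree with at most $\ell$ levels and any $\eta$, one can find a set of cost at most $(\alpha_\ell/\eta)\,f\cdot y$ with certificates of weight at most $\eta$ for all the functions $E$ of the subtree. Here $f\cdot y$ is restricted to the subtree. Proposition 4 and Theorem 2 give $\alpha_2=O(\log(1+\lambda))$.

For the inductive step, call the root $0$ and its children $i\in I$, and let $r=\lceil\log_2m\rceil$. For $a\in[0,r]$, let $B_{ia}$ be the union of the sets obtained for the subtree of $i$ with parameters $\eta,\eta/2,\dots,\eta2^{-a}$. By Observation 2c, it has certificates of weight at most $\eta2^{-a}$. Put

$$H_{ia}(t)=E^i_t(B_{i0})-E^i_t(B_{ia}).$$

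Apply Proposition 6, with $p=n+1$, to the elements $(i,a)$ with $a\in[1,r]$. Element $(i,a)$ has group $i$, weight $2^{-a}$, cost $f(B_{ia})$ and profile $H_{ia}$. Then $\varphi\cdot\omega\le2r\alpha_{\ell-1}f\cdot y/\eta$. Let $\hat B$ be the union of a net for the root, all the sets $B_{i0}$, and the selected sets $B_{ia}$.

Fix $t$. Let $\pi_{ia}$ be the certificate of $B_{ia}$ for $E^i_t$, and put

$$R=1+\sum_{i\in I}\big(E^i_t(B_{i0})-E^i_t(\hat B)\big),\qquad
\pi=\sum_{i\in I}\pi_{ir}+\frac1R\sum_{i\in I}\sum_{a=1}^r\min\{R,H_{ia}(t)\}\,\pi_{i,a-1}.$$

Suppose that $Z_t(B)<Z_t(\hat B)$. Then the numbers $G_i=E^i_t(B_{i0})-E^i_t(B)$ sum to at least $R$. If some $G_i>H_{ir}(t)$, then $\pi_{ir}(B)\ge1$. Otherwise, each $i$ with $G_i>0$ has an index $a$ with $H_{i,a-1}(t)<G_i\le H_{ia}(t)$, and for this index $\pi_{i,a-1}(B)\ge1$. In both cases $\pi(B)\ge1$.

By (8), $\pi\cdot y\le m\eta2^{-r}+30\eta\le31\eta$. As in the proof of Theorem 2, we obtain certificates of weight at most $33\eta$ for the root. The other items inherit their certificates from the sets $B_{i0}$. Rescaling $\eta$ gives

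$$\alpha_\ell=O(\log2n\,\log2m)\,\alpha_{\ell-1}.$$

Each subtree is processed at most $(r+1)^L$ times. For fixed $L$ the expected running time is therefore polynomial. The encoding length of the certificates is also polynomial, independently of $y$. □

## 6 Conclusions

Under non-speculative costs, the capacitated two-level problem has approximation threshold of order $\log(1+\lambda)$, and the intersection of the discrete lot-sizing hulls has a gap of the same order. Arbitrary capacities and set-up costs at the upper level cost only a constant factor. An unbounded loss requires a lower-level item that is capacitated and whose set-up costs vary over time.

The constant in Theorem 1 is large, mainly because of Proposition 5, and we have not tried to reduce it. It would be useful to have a small constant for time-independent set-up costs, and to test the inequalities (16) as cutting planes.

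Two further questions remain open. The first is whether $O(\log n)$ is achievable for distribution trees of every fixed depth. The second is whether a constant factor holds for time-independent lower-level set-up costs without assumption (1). Our method uses (1) to make the latest production plan optimal for a given set of set-ups, so that case appears to need a different approach.

## References

[1] E. Arkin, D. Joneja, and R. Roundy. Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters*, 8:61–66, 1989.

[2] A. Asinowski, J. Cardinal, N. Cohen, S. Collette, T. Hackl, M. Hoffmann, K. Knauer, S. Langerman, M. Lasoń, P. Micek, G. Rote, and T. Ueckerdt. Coloring hypergraphs induced by dynamic point sets and bottomless rectangles. arXiv:1302.2426, 2013.

[3] N. Bansal and J. Batra. Non-uniform geometric set cover and scheduling on multiple machines. arXiv:1907.05473, 2019.

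[4] N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing*, 43:1684–1698, 2014.

[5] N. Bansal and K. Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. In *Proceedings of ESA*, pages 145–156, 2012.

[6] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, pages 106–115, 2000.

[7] D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *Proceedings of IPCO*, pages 355–368, 2010.

[8] T.M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, pages 1576–1585, 2012.

[9] M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation*, 206:1264–1275, 2008.

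[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, pages 624–633, 2014.

[11] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), Article 17, 2015.

[12] J.-P. Gayon, G. Massonnet, C. Rapine, and G. Stauffer. Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42:854–875, 2017.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33:461–474, 2008.

[15] R. Levi, R. Roundy, D. Shmoys, and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54:763–776, 2008.

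[16] S. Li. Constant approximation algorithm for nonuniform capacitated multi-item lot sizing via strong covering inequalities. *Mathematics of Operations Research*, 45, 2020. arXiv:1610.02056.

[17] Y. Pochet and L.A. Wolsey. Polyhedra for lot-sizing with Wagner–Whitin costs. *Mathematical Programming*, 67:297–324, 1994.

[18] G. Stauffer. Approximation algorithms for k-echelon extensions of the one warehouse multi-retailer problem. *Mathematical Methods of Operations Research*, 88, 2018.

[19] C.P.M. van Hoesel, H.E. Romeijn, D. Romero Morales, and A. Wagelmans. Integrated lot sizing in serial supply chains with production capacities. *Management Science*, 51:1706–1719, 2005.

[20] C.P.M. van Hoesel and A. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357, 2001.

[21] M. Van Vyve, L.A. Wolsey, and H. Yaman. Relaxations for two-level multi-item lot-sizing problems. *Mathematical Programming*, 146:495–523, 2014. Numbering and notation refer to CORE Discussion Paper 2012/31.

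[22] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of STOC*, pages 641–648, 2010.
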